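\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Assumption:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\caD}{\mathcal{D}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bo}{{\bm o}}
\newcommand{\bchi}{{\bm \chi}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\title{Non-monotone Submodular Function Maximization\\ beyond the Integer Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

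\begin{document}
\maketitle

\begin{abstract}
A bounded integer lattice is the lattice of ideals of a disjoint union of chains, and the approximation threshold for maximizing a non-negative submodular function on it is $\frac12$.
We study what happens when the chains are allowed to branch, that is, submodular maximization under precedence constraints.
Our main result is that the threshold for forests is exactly $\frac1\eu$: this ratio is attained with $O(n^2)$ value queries, and $\frac1\eu+\epsilon$ requires $\exp(n^{\Omega(\epsilon)})$ queries.
Even for disjoint stars, the ratio $\frac49$ cannot be beaten.
For posets whose cover graph has bounded treewidth, we give a polynomial-time $\Omega(1/\log n)$-approximation algorithm, and we prove that a polylogarithmic loss is unavoidable already for treewidth two.
In particular, distributive lattices admit no constant-factor approximation with polynomially many queries.
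Both algorithms extend to DR-submodular functions on $\set{0,\ldots,B}^n$ under order constraints, with a number of queries independent of $B$.
\end{abstract}

\section{Introduction}

Let $E$ be a finite set.
A function $f$, defined on a family of subsets of $E$ that is closed under union and intersection, is \emph{submodular} if
\[
  f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)
\]
for all members $X,Y$ of the family.
When the family is $2^E$ and $f$ is non-negative, the approximability of maximizing $f$ is known exactly.
The double greedy algorithm achieves the ratio $\frac12$~\cite{BFNS15}, and any better constant requires exponentially many queries~\cite{FMV11}.

Many decisions, such as how much to spend on an advertising channel, have more than two levels.
This has led to the study of submodular functions on a box of the integer lattice.
Soma and Yoshida~\cite{SY17} showed that a ratio arbitrarily close to $\frac12$ can be achieved in time polylogarithmic in the side length $B$ of the box if $f$ is \emph{DR-submodular}, that is, if the gain from raising any coordinate by one is non-increasing in the current vector.
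Without this property, time polynomial in $B$ is needed.
Given that much time, Gottschalk and Peis~\cite{GP15} obtained the ratio $\frac13$, and the algorithm of Niazadeh, Roughgarden, and Wang~\cite{NRW20} comes arbitrarily close to $\frac12$.
Thus, passing from sets to boxes costs nothing in the ratio.

A box can be read as a system of prerequisites: the $j$th unit of an item is available only after the $(j-1)$th.
These prerequisites form disjoint chains.
In many situations, they branch.
One investment may open up several others, a feature may be usable only together with its parent in a hierarchy, and a product may require several components.
Such requirements are described by a poset $P=(E,\preceq)$, and the feasible sets are its \emph{ideals}, that is, its downward closed subsets.
The ideals form a distributive lattice $\caD(P)$, and every finite distributive lattice arises in this way.

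Submodular \emph{minimization} is solvable in polynomial time on every $\caD(P)$; see~\cite{Fuj05}.
For maximization, Gottschalk and Peis~\cite{GP15} extended the ratio $\frac12$ to all distributive lattices under a diminishing return assumption, and showed that their algorithm fails without it.
This assumption requires that an element never gain more than its prerequisite, so it excludes even linear functions in which a cost is paid first and a profit is collected later.
For general submodular functions, it has remained unclear how far beyond boxes the ratio $\frac12$, or any constant ratio, extends.

\subsection{Our contributions}
We consider the problem
\begin{align}\label{eq:problem}
  \begin{array}{ll}
    \text{maximize} & f(X)\\
    \text{subject to} & X\in\caD(P),
  \end{array}
\end{align}
where $P=(E,\preceq)$ is an explicitly given poset with $n$ elements and $f:\caD(P)\to\bbR_+$ is a submodular function given by a value oracle.
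An $\alpha$-approximation algorithm returns an ideal whose expected value is at least $\alpha$ times the optimal value $\OPT$.
Table~\ref{tab:results} summarizes our results.

\begin{table}[t]
\centering
\caption{Approximability of problem~\eqref{eq:problem}. The hardness in the last row is NP-hardness. The other hardness results are unconditional query lower bounds.}\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||ll|ll|}
\hline
Poset & \multicolumn{2}{l|}{Achievable} & \multicolumn{2}{l|}{Hard}\\
\hline
Disjoint chains & $1/2-\epsilon$ & \cite{NRW20} & $1/2+\epsilon$ & \cite{FMV11}\\
Forests & $1/\eu$ & Theorem~\ref{the:greedy} & $1/\eu+\epsilon$ & Theorem~\ref{the:forest-hard}\\
Bounded treewidth & $\Omega(1/\log n)$ & Theorem~\ref{the:treewidth} & $(\log n)^{-1/5+\epsilon}$ & Theorem~\ref{the:tw-hard}\\
Arbitrary & $1/(\eu w)$ & Theorem~\ref{the:greedy} & $n^{-1+\epsilon}$ & Theorem~\ref{the:np-hard}\\
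\hline
\end{tabular}
\end{table}

Our main result is that \emph{the optimal ratio for forests is exactly $\frac1\eu$}.
A simple algorithm attains this ratio with $O(n^2)$ queries.
Conversely, on forests of height $d$, beating $(\frac{d}{d+1})^d$ by a constant requires $\exp(\Omega(n^{1/d}))$ queries.
For $d=1$, this is the classical bound $\frac12$.
For $d=2$, the poset is a disjoint union of stars and the bound is $\frac49$.
As $d$ grows, it tends to $\frac1\eu$.

The constant $\frac1\eu$ is familiar in non-monotone submodular maximization as the guarantee of the measured continuous greedy algorithm~\cite{FNS11}.
For cardinality, matroid, and all solvable down-closed constraints, it has turned out not to be optimal~\cite{BFNS14,EN16b,BF24,AD26}.
Forests give a natural offline problem for which it is.

Beyond forests, constant ratios soon become impossible.
We give an $\Omega(1/\log n)$-approximation algorithm that runs in $n^{O(\tau)}$ time when the cover graph (the undirected Hasse diagram) of $P$ has treewidth $\tau$.
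We also show that, for $\tau=2$, algorithms with polynomially many queries must lose a factor of $(\log n)^{1/5-o(1)}$.
For an arbitrary poset, our first algorithm has ratio $\frac{1}{\eu w}$, where $w$ is the largest number of pairwise incomparable elements with a common prerequisite.
A short reduction from the independent set problem shows that the exponent of $w$ cannot be improved unless $\mathrm{NP}=\mathrm{RP}$.

Finally, both algorithms apply to DR-submodular functions on $\set{0,\ldots,B}^E$ under the order constraints $\bx(u)\ge\bx(v)$ for $u\preceq v$.
The loss is a factor of $1-\epsilon$, and the number of queries does not depend on $B$.

\subsection*{Why the threshold is $1/\eu$}
Orient a forest so that choosing a node forces its whole subtree.
Every ideal is then a disjoint union of subtrees, and a random greedy algorithm that adds whole subtrees obeys the usual inequality $F'(t)\ge \eu^{-t}\OPT-F(t)$ for its expected value at time $t$.
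This gives $\frac1\eu$.
The main task is to show that this analysis cannot be improved by any algorithm.

Our hard function is a slightly perturbed directed cut function on a complete tree of height $d$.
For every internal node, there are arcs from its children to the leaves below it.
To an algorithm with few queries, these arcs appear to be spread uniformly.
For uniform arcs, we show that an ideal missing a $t$ fraction of the leaves has value at most $t\ln(1/t)\le\frac1\eu$.
In reality, the arcs are aligned with a hidden ideal.
This ideal misses only a $\frac1{d+1}$ fraction of the leaves, but the \emph{same} leaves serve as the heads of its cut arcs on all $d$ levels.
Hence, its value is close to $\frac d{d+1}$.

The gap would be much larger if the algorithm also had to keep $t$ small.
For treewidth two, we enforce this by placing a recursive copy of the instance on top of each node, so that missing a leaf forfeits the corresponding share of all later copies.

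The algorithm for bounded treewidth uses a different idea.
It samples an ideal top-down along a separator decomposition and learns the sampling probabilities by regret minimization.
Treating the two sides of a separator independently causes an error, and we add an upper bound on this error to the reward as a bonus.
A small random perturbation ensures that the total expected bonus is only $O(\log n)$ times the expected value of the sample.

\paragraph{Notations}
For $X\subseteq E$, we write $\dn X$ for the set of elements that are below or equal to some element of $X$, and define $\up X$ symmetrically.
We abbreviate $\dn\set{u}$ to $\dn u$.
The characteristic vector of $X$ is $\bchi_X$.
Let $w(P)$ be the maximum size of an antichain contained in a set of the form $\up u$.
Reversing the order of $P$ and replacing $f(X)$ by $f(E\setminus X)$ gives an equivalent instance.
We call $P$ a \emph{forest} if $w=1$ holds for $P$ or for its reverse; by this symmetry, we may assume the former.
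The \emph{height} of $P$ is the number of elements in a longest chain.

\section{Related work}
The closest work is that of Gottschalk and Peis~\cite{GP15}, discussed above.
They also considered monotone functions with diminishing returns on distributive lattices under cardinality, poset matroid, and knapsack constraints.
Dvo\v{r}\'ak, Henzinger, and Williamson~\cite{DHW17} studied monotone functions under a cardinality constraint combined with dependencies between elements.
In both of these constrained settings, the difficulty comes from the budget, whereas problem~\eqref{eq:problem} has no budget and is trivial for monotone functions.
To our knowledge, neither a constant ratio for forests nor a hardness below $\frac12$ was known for~\eqref{eq:problem}.

On the integer lattice, Ene and Nguyen~\cite{EN16a} reduced DR-submodular functions to set functions by splitting coordinates into blocks, and we use a similar splitting in Section~\ref{subsec:dr}.
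The result of~\cite{NRW20} is stated for Lipschitz continuous submodular functions and applies to the integer lattice by interpolation.

Several of our tools come from earlier work.
Algorithm~\ref{alg:greedy} and its recurrence adapt the random greedy algorithm of Buchbinder, Feldman, Naor, and Schwartz~\cite{BFNS14}.
Algorithm~\ref{alg:treewidth} runs one learner at each node of a tree, as in counterfactual regret minimization~\cite{ZJBP07}, and it perturbs its solution randomly, as does the smooth local search of~\cite{FMV11}.
The idea of hiding a function behind its symmetrization, together with the slow interpolation used in Lemma~\ref{lem:smooth}, is from the symmetry gap method of Vondr\'ak~\cite{Von13}, which builds on~\cite{FMV11}.
His theorem replaces every element by many interchangeable copies, an operation that does not preserve forests, so we prove the version we need.
Recursive composition on trees was used to obtain polylogarithmic hardness for the group Steiner problem by Halperin and Krauthgamer~\cite{HK03}.

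\section{Algorithms}\label{sec:algorithms}

This section gives the algorithm for forests, the algorithm for bounded treewidth, and their extension to the integer lattice.
Throughout, $O$ is an optimal ideal.
We start with the standard property of the Lov\'asz extension~\cite{Lov83}, and include its proof because $f$ is defined only on ideals.

\begin{lemma}\label{lem:lovasz}
  Let $R$ be a random ideal, and let $L_\theta=\set{u\in E:\Pr[u\in R]>\theta}$.
  Then $\E[f(R)]\ge\int_0^1 f(L_\theta)\,d\theta$.
  In particular, if $\Pr[u\in R]\ge q$ for all $u\in O$ and $\Pr[u\in R]\le p$ for all $u\notin O$, then $\E[f(R)]\ge(q-p)f(O)$.
\end{lemma}
\begin{proof}
  List the elements as $u_1,\ldots,u_n$ in non-increasing order of $p_i=\Pr[u_i\in R]$, breaking ties consistently with $\preceq$.
  Every prefix $E_i=\set{u_1,\ldots,u_i}$ is an ideal.
  For any ideal $X$,
  \[
    f(X)-f(\emptyset)=\sum_{i:\,u_i\in X}\bigl(f(X\cap E_i)-f(X\cap E_{i-1})\bigr)\ge\sum_{i:\,u_i\in X}\bigl(f(E_i)-f(E_{i-1})\bigr),
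  \]
  by submodularity applied to $X\cap E_i$ and $E_{i-1}$.
  Taking expectations gives $\E[f(R)]\ge\sum_{i=0}^n(p_i-p_{i+1})f(E_i)$, where $p_0=1$ and $p_{n+1}=0$, and this sum equals the integral.
  The second statement holds because $L_\theta=O$ for $p\le\theta<q$ and $f$ is non-negative.
\end{proof}

\subsection{Algorithm for forests}\label{subsec:forest}

Algorithm~\ref{alg:greedy} is stated for an arbitrary poset.
In each iteration, it gives every element the gain of adding it with all its prerequisites, finds an antichain of maximum total gain, and adds at most one random member of that antichain.
A maximum-weight antichain, and hence also $w(P)$, can be computed in polynomial time by network flow; see~\cite{Sch03}.
In a forest, a bottom-up pass finds one in $O(n)$ time.

\begin{algorithm}[t]
  \caption{Random greedy over antichains}\label{alg:greedy}
  \begin{algorithmic}[1]
    \REQUIRE{$P=(E,\preceq)$, $f:\caD(P)\to\bbR_+$.}
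    \ENSURE{$f$ is submodular.}
    \STATE $S\leftarrow\emptyset$, $w\leftarrow w(P)$.
    \FOR{$i=1,\ldots,n$}
      \STATE Find a (possibly empty) antichain $A$ maximizing $\sum_{u\in A}\bigl(f(S\cup\dn u)-f(S)\bigr)$.
      \STATE Pick at most one $u\in A$, each with probability $\frac1{wn}$. If $u$ is picked, $S\leftarrow S\cup\dn u$.\label{line:pick}
    \ENDFOR
    \RETURN $S$.
  \end{algorithmic}
\end{algorithm}

Let $S_i$ be the set $S$ after $i$ iterations.

\begin{lemma}\label{lem:step}
  For $0\le i<n$, we have
  \[
    \E[f(S_{i+1})]\ge\Bigl(1-\frac1n\Bigr)\E[f(S_i)]+\frac1{wn}\Bigl(1-\frac1n\Bigr)^i f(O).
  \]
\end{lemma}
\begin{proof}
  For any antichain, an element belongs to $\dn u$ for at most $w$ members $u$.
  Therefore, Line~\ref{line:pick} adds any given element with probability at most $\frac1n$, whichever antichain is used.

  Fix $S_i$, and let $R$ be the random ideal obtained by executing Line~\ref{line:pick} with the antichain of maximal elements of $O$.
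  By the choice of $A$, the conditional expectation of $f(S_{i+1})$ is at least that of $f(R)$.
  An element belongs to $R$ with probability $1$ if it is in $S_i$, with probability between $\frac1{wn}$ and $\frac1n$ if it is in $O\setminus S_i$, and with probability $0$ otherwise.
  Thus $L_\theta=S_i\cup O$ for $\theta<\frac1{wn}$ and $L_\theta=S_i$ for $\frac1n\le\theta<1$.
  Lemma~\ref{lem:lovasz} gives
  \[
    \E[f(S_{i+1})\mid S_i]\ge\frac1{wn}f(S_i\cup O)+\Bigl(1-\frac1n\Bigr)f(S_i).
  \]
  Every element belongs to $S_i$ with probability at most $1-(1-\frac1n)^i$.
  Applying Lemma~\ref{lem:lovasz} to $S_i\cup O$, we get $\E[f(S_i\cup O)]\ge(1-\frac1n)^i f(O)$, and the lemma follows.
\end{proof}

\begin{theorem}\label{the:greedy}
  Algorithm~\ref{alg:greedy} is a polynomial-time $\frac1{\eu\, w(P)}$-approximation algorithm for~\eqref{eq:problem} that makes $O(n^2)$ queries.
  In particular, its ratio on forests is $\frac1\eu$.
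\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:step} and induction, $\E[f(S_i)]\ge\frac{i}{wn}(1-\frac1n)^{i-1}f(O)$ for $i\ge1$.
  Set $i=n$ and use $(1-\frac1n)^{n-1}\ge\frac1\eu$.
\end{proof}

\subsection{Algorithm for bounded treewidth}\label{subsec:treewidth}

Suppose that the cover graph of $P$ has treewidth at most $\tau$, where $\tau\ge1$ and $n\ge2$.
We use the following well-known fact~\cite{RS86}: the vertex set $V$ of a graph of treewidth at most $\tau$ can be partitioned into $S,V_0,V_1$ so that $|S|\le\tau+1$, $|V_0|,|V_1|\le\frac23|V|$, and no edge joins $V_0$ to $V_1$.
Such a partition can be found in $n^{O(\tau)}$ time by trying all $S$.

\paragraph{Decomposition}
We build a rooted tree whose levels alternate between \emph{nodes} and \emph{options}.
Each node $\nu$ carries a set $E_\nu\subseteq E$ that is convex, meaning that it contains every element lying between two of its elements.
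The root carries $E$, and a node with $E_\nu=\emptyset$ is a leaf.
For any other node, take a partition $S,V_0,V_1$ of the cover graph induced on $E_\nu$.
For every ideal $J$ of the subposet $S$, the node $\nu$ has an option $a$ with two child nodes $a0$ and $a1$, where
\[
  K_a=E_\nu\cap\dn J,\qquad E_{ai}=V_i\setminus\bigl(\dn J\cup\up(S\setminus J)\bigr)\quad(i=0,1).
\]
The set $E_{a0}\cup E_{a1}=E_\nu\setminus(\dn J\cup\up(S\setminus J))$ is convex, so two comparable elements of it are joined by a path of the cover graph inside it.
Hence, no element of $E_{a0}$ is comparable with an element of $E_{a1}$, and both sets are convex.
It follows that the ideals $X$ of $E_\nu$ with $X\cap S=J$ are exactly the sets
\begin{align}\label{eq:product}
  K_a\cup X_0\cup X_1,\qquad\text{where $X_i$ is an ideal of $E_{ai}$.}
\end{align}
A path from the root contains at most $k=\lfloor\log_{3/2}n\rfloor+1$ options.
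Thus, the total number $N$ of nodes and options is $n^{O(\tau)}$.

\paragraph{Sampling}
A \emph{policy} $\pi$ specifies a distribution $\pi_\nu$ on the options of each non-leaf node $\nu$.
Let $\delta=\frac1{4k}$.
A \emph{sample} of $\pi$ consists of the following independent draws: an option $a_\nu\sim\pi_\nu$ for every non-leaf node $\nu$, and a coin $c_a\in\set{0,1,\ast}$ for every option $a$, with respective probabilities $\delta,\delta,1-2\delta$.
A sample determines an ideal $Z_\nu$ of each $E_\nu$.
We put $Z_\nu=\emptyset$ at a leaf and $Z_\nu=Z_{a_\nu}$ otherwise, where
\[
  Z_a=\begin{cases}
    K_a\cup E_{ai} & \text{if } c_a=i\in\set{0,1},\\
    K_a\cup Z_{a0}\cup Z_{a1} & \text{if } c_a=\ast.
  \end{cases}
\]
We write $Z$ for the ideal at the root.
A sample also determines a \emph{context} $C_\nu\subseteq E\setminus E_\nu$ for every node.
The context of the root is empty, and $C_{ai}=C_\nu\cup K_a\cup Z_{a(1-i)}$ for each option $a$ of $\nu$.
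By~\eqref{eq:product}, the function $f_\nu(X)=f(C_\nu\cup X)$ is defined and submodular on the ideals of $E_\nu$.

For an option $a$ of $\nu$, we define its \emph{interaction} $\Delta_a$, \emph{bonus} $b_a$, and \emph{reward} $r_a$ by
\begin{align*}
  \Delta_a&=f_\nu(K_a\cup E_{a0})+f_\nu(K_a\cup E_{a1})-f_\nu(K_a)-f_\nu(K_a\cup E_{a0}\cup E_{a1}),\\
  b_a&=\Delta_a+\mathbf{1}[c_a=\ast]\,(b_{a0}+b_{a1}),\\
  r_a&=f_\nu(Z_a)+2b_a.
\end{align*}
Here, the bonus of a node is $b_\nu=b_{a_\nu}$, or $0$ at a leaf.
We write $b$ for the bonus of the root.
All these quantities can be computed with $O(N)$ queries.

The context $C_\nu$ depends only on draws in the subtrees hanging off the path from the root to $\nu$.
This has a consequence that we use repeatedly.
\begin{quote}
  $(\star)$\quad For an option $a$ of $\nu$, neither $r_a$ nor $\Delta_a$ depends on $a_\nu$ or on the options and coins drawn along the path from the root to $\nu$. Moreover, $\Delta_a$ does not depend on $c_a$.
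\end{quote}

Let $M=f(\emptyset)+\sum_{u\in E}f(\dn u)$.
A non-negative submodular function is subadditive, so $\OPT\le M\le(n+1)\OPT$.
We may assume $M>0$.
Since $0\le\Delta_a\le2M$, all rewards lie in $[0,5NM]$.
Algorithm~\ref{alg:treewidth} updates each $\pi_\nu$ by multiplicative weights.

\begin{algorithm}[t]
  \caption{Learning a sampling policy with bonuses}\label{alg:treewidth}
  \begin{algorithmic}[1]
    \REQUIRE{$P=(E,\preceq)$, $f:\caD(P)\to\bbR_+$.}
    \ENSURE{$f$ is submodular, and the cover graph of $P$ has treewidth at most $\tau$.}
    \STATE Build the decomposition and compute $M$.
    \STATE $T\leftarrow\Theta(n^2N^5)$, $\gamma\leftarrow\frac{1}{5NM}\sqrt{(\ln N)/T}$, and $\Sigma_a\leftarrow0$ for every option $a$.
    \FOR{$j=1,\ldots,T$}
      \STATE Let $\pi_\nu(a)$ be proportional to $\exp(\gamma\Sigma_a)$ at every non-leaf node $\nu$.
      \STATE Draw a sample of $\pi$, and compute its ideal $Z$ and all its rewards.
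      \STATE $\Sigma_a\leftarrow\Sigma_a+r_a$ for every option $a$.
    \ENDFOR
    \RETURN the best of the $T$ ideals $Z$.
  \end{algorithmic}
\end{algorithm}

We first show that the sampled ideal pays for the bonuses on all levels at once.

\begin{lemma}\label{lem:bonus}
  For every policy, $\E[b]\le\frac2\delta\E[f(Z)]$.
\end{lemma}
\begin{proof}
  Call an option \emph{reached} if it and all the options above it are drawn by their nodes, and all the options above it have coin $\ast$.
  Then $b$ is the sum of $\Delta_a$ over the reached options, and $Z=C_\nu\cup Z_a$ for every reached option $a$ of a node $\nu$.
  Write $\Delta_a=\alpha_a+\beta_a$, where
  \[
    \alpha_a=f_\nu(K_a\cup E_{a0})-f_\nu(K_a),\qquad
    \beta_a=f_\nu(K_a\cup E_{a1})-f_\nu(K_a\cup E_{a0}\cup E_{a1}).
  \]
  Let $\mathcal{R}_i$ be the set of reached options with coin $i$.
  By $(\star)$, the coin $c_a$ is independent of $\alpha_a$, $\beta_a$, and the event that $a$ is reached.
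  Hence,
  \[
    \delta\E[b]=\E\Bigl[\sum_{a\in\mathcal{R}_0}\alpha_a\Bigr]+\E\Bigl[\sum_{a\in\mathcal{R}_1}\beta_a\Bigr].
  \]
  We have $\alpha_a=f(Z)-f(Z\setminus E_{a0})$ for $a\in\mathcal{R}_0$, and $\beta_a=f(Z)-f(Z\cup E_{a0})$ for $a\in\mathcal{R}_1$.
  No member of $\mathcal{R}_0\cup\mathcal{R}_1$ lies above another, so their sets $E_{a0}$ are pairwise disjoint.
  Removing or adding these sets one at a time and using submodularity, we obtain
  \[
    \sum_{a\in\mathcal{R}_0}\alpha_a\le f(Z)-f\Bigl(Z\setminus\bigcup_{a\in\mathcal{R}_0}E_{a0}\Bigr),\qquad
    \sum_{a\in\mathcal{R}_1}\beta_a\le f(Z)-f\Bigl(Z\cup\bigcup_{a\in\mathcal{R}_1}E_{a0}\Bigr).
  \]
  Both right-hand sides are at most $f(Z)$.
\end{proof}

We next compare a sample with $O$.
Call the root \emph{relevant}.
For a relevant non-leaf node $\nu$, let $a^*_\nu$ be the option for which $O\cap E_\nu$ has the form~\eqref{eq:product}, and call its two children relevant.
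Let $\ell(\nu)$ be the number of options above $\nu$.

\begin{lemma}\label{lem:regret}
  For every policy,
  \[
    \frac12 f(O)\le\E[f(Z)+2b]+\sum_{\nu}(1-2\delta)^{\ell(\nu)}\E\bigl[r_{a^*_\nu}-r_{a_\nu}\bigr],
  \]
  where the sum is over the relevant non-leaf nodes.
\end{lemma}
\begin{proof}
  We need a bound on the error of treating the two children of an option separately.
  \begin{claim}\label{cla:mixed}
    Let $a$ be an option of $\nu$ and let $\phi(X_0,X_1)=f_\nu(K_a\cup X_0\cup X_1)$.
    For all ideals $X_i,Y_i$ of $E_{ai}$,
    \[
      \phi(X_0,X_1)+\phi(Y_0,Y_1)-\phi(X_0,Y_1)-\phi(Y_0,X_1)\le2\Delta_a.
    \]
  \end{claim}
  \begin{proof}
    Let $\mu(X_0,X_1)=\phi(X_0,\emptyset)+\phi(\emptyset,X_1)-\phi(\emptyset,\emptyset)-\phi(X_0,X_1)$.
    By submodularity, $\mu$ is non-decreasing in each argument, so $0\le\mu\le\mu(E_{a0},E_{a1})=\Delta_a$.
    The left-hand side of the claim equals $\mu(X_0,Y_1)+\mu(Y_0,X_1)-\mu(X_0,X_1)-\mu(Y_0,Y_1)$.
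  \end{proof}

  For a relevant node $\nu$, let $O_\nu$ be the ideal that $Z_\nu$ would be if every relevant node $\nu'$ drew $a^*_{\nu'}$ and the coins stayed the same.
  Define
  \[
    D_\nu=f_\nu(O_\nu)-f_\nu(Z_\nu)-2b_\nu,
  \]
  where $f_\nu$, $Z_\nu$, and $b_\nu$ refer to the actual sample.
  At a leaf, $D_\nu=0$.
  At any other relevant node, with $a=a^*_\nu$, we have
  \[
    D_\nu=(r_a-r_{a_\nu})+\bigl(f_\nu(O_\nu)-f_\nu(Z_a)-2b_a\bigr).
  \]
  If $c_a\ne\ast$, then $O_\nu=Z_a$, and the second term is non-positive.
  If $c_a=\ast$, then Claim~\ref{cla:mixed} with $X_i=O_{ai}$ and $Y_i=Z_{ai}$ gives
  \[
    f_\nu(O_\nu)-f_\nu(Z_a)\le\sum_{i=0,1}\bigl(f_{ai}(O_{ai})-f_{ai}(Z_{ai})\bigr)+2\Delta_a,
  \]
  so the second term is at most $D_{a0}+D_{a1}$.
  Let $\tilde O$ be the set $O_\nu$ at the root.
  Unrolling the recursion, we get
  \[
    f(\tilde O)-f(Z)-2b\le\sum_\nu\mathbf{1}[\text{all coins above $\nu$ are $\ast$}]\,\bigl(r_{a^*_\nu}-r_{a_\nu}\bigr).
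  \]
  By $(\star)$, the expectation of the right-hand side is the sum in the statement.

  It remains to bound $\E[f(\tilde O)]$.
  For an element $u$, the options $a=a^*_\nu$ with $u\in E_{a0}\cup E_{a1}$ lie on a single path.
  The sets $\tilde O$ and $O$ can disagree on $u$ only if one of these at most $k$ options draws the one coin value in $\set{0,1}$ that gives $u$ the wrong status.
  This has probability at most $\delta k=\frac14$.
  By Lemma~\ref{lem:lovasz}, $\E[f(\tilde O)]\ge\frac12f(O)$.
\end{proof}

\begin{theorem}\label{the:treewidth}
  If the cover graph of $P$ has treewidth at most $\tau$, then Algorithm~\ref{alg:treewidth} is an $\Omega(1/\log n)$-approximation algorithm for~\eqref{eq:problem} with running time $n^{O(\tau)}$.
  The constant in the ratio does not depend on $\tau$.
\end{theorem}
\begin{proof}
  Let a superscript $j$ indicate the iteration.
  The regret bound for multiplicative weights~\cite{FS97} holds for every sequence of rewards in $[0,5NM]$.
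  It states that, for every non-leaf node $\nu$ and every option $a^*$ of $\nu$,
  \[
    \frac1T\sum_{j=1}^T\Bigl(r^j_{a^*}-\sum_a\pi^j_\nu(a)\,r^j_a\Bigr)\le O\Bigl(NM\sqrt{(\ln N)/T}\Bigr).
  \]
  By $(\star)$, the reward of the option drawn at $\nu$ in iteration $j$ has the same expectation as $\sum_a\pi^j_\nu(a)r^j_a$.
  Apply Lemmas~\ref{lem:bonus} and~\ref{lem:regret} to each iteration, conditioned on the earlier ones, and take the average:
  \[
    \frac12\OPT\le\Bigl(1+\frac4\delta\Bigr)\frac1T\sum_{j=1}^T\E[f(Z^j)]+O\Bigl(N^2M\sqrt{(\ln N)/T}\Bigr).
  \]
  As $M\le(n+1)\OPT$, the last term is at most $\frac14\OPT$ when the constant in $T$ is large enough.
  The output therefore has expected value at least $\OPT/(4+64k)$.
\end{proof}

\begin{remark}
  Theorem~\ref{the:treewidth} also covers all series-parallel posets.
  Insert a dummy element between the two parts of every series composition, and let $f$ ignore the dummies.
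  The optimal value does not change, and the cover graph becomes a subgraph of a two-terminal series-parallel graph, which has treewidth at most two.
\end{remark}

\subsection{DR-submodular functions under order constraints}\label{subsec:dr}

We now return to the integer lattice, where $B$ may be exponentially large.
For a DR-submodular function $f:\set{0,\ldots,B}^E\to\bbR_+$, consider the problem
\begin{align}\label{eq:dr}
  \begin{array}{ll}
    \text{maximize} & f(\bx)\\
    \text{subject to} & \bx(u)\ge\bx(v)\ \text{ whenever } u\preceq v.
  \end{array}
\end{align}
The following theorem is proved in Appendix~\ref{sec:proof-dr}.

\begin{theorem}\label{the:dr}
  For every $\epsilon\in(0,1)$, problem~\eqref{eq:dr} has a $\frac{1-\epsilon}{\eu\,w(P)}$-approximation algorithm that makes $O(n^2/\epsilon^2)$ queries.
  If the cover graph of $P$ has treewidth at most $\tau$, it has an $\Omega(1/\log n)$-approximation algorithm that makes $n^{O(\tau)}$ queries.
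  Both running times are polynomial in the stated number of queries and $\log B$.
\end{theorem}

\section{Hardness}\label{sec:hardness}

We first develop a tool for hiding a directed cut function, and then apply it to forests and to posets of treewidth two.
All hard functions in this section are non-negative and submodular on the whole of $2^E$.
The lower bounds hold even for algorithms that have unlimited computational power and may query sets that are not ideals.
In particular, they apply to~\eqref{eq:dr} with $B=1$.

\subsection{Hiding a directed cut function}\label{subsec:hiding}

A \emph{gadget} consists of non-empty sets $U,W\subseteq E$, which may overlap, a parameter $p\in(0,\frac12]$, and two \emph{secret sets} $A\subseteq U$ and $C\subseteq W$.
For $\bx\in[0,1]^E$, let
\begin{align*}
  s&=\frac1{|U|}\sum_{u\in U}\bx(u), & \xi&=\frac1{|U|}\sum_{u\in U}(\bchi_A(u)-p)\,\bx(u),\\
  t&=\frac1{|W|}\sum_{v\in W}(1-\bx(v)), & \zeta&=\frac1{|W|}\sum_{v\in W}(\bchi_C(v)-p)(1-\bx(v)).
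\end{align*}
We evaluate these quantities on a set $X$ by taking $\bx=\bchi_X$.
The \emph{visible value} of the gadget is $g=st$, and its \emph{hidden value} is
\begin{align}\label{eq:hidden}
  h=st+\frac{\xi\zeta}{p(1-p)}=\frac1{|U||W|}\sum_{u\in U}\sum_{v\in W}\omega_{uv}\,\bx(u)(1-\bx(v)),
\end{align}
where $\omega_{uv}=1+\frac{(\bchi_A(u)-p)(\bchi_C(v)-p)}{p(1-p)}$.
Explicitly, $\omega_{uv}$ equals $\frac1p$ if $u\in A$ and $v\in C$, equals $\frac1{1-p}$ if $u\notin A$ and $v\notin C$, and is zero otherwise.
Thus, both $g$ and $h$ are directed cut functions with values in $[0,\frac1p]$.

We say that $X$ \emph{splits} the gadget if $X\cap(U\cup W)$ is neither $\emptyset$ nor $U\cup W$.
The next lemma, proved in Appendix~\ref{sec:proof-smooth}, interpolates between $g$ and $h$.

\begin{lemma}\label{lem:smooth}
  There is an absolute constant $c_0$ with the following property.
  Let $\eta\in(0,1)$ and $\rho=\eta\,\eu^{-1/\eta}$.
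  Every gadget has a submodular function $\tilde h:2^E\to\bbR_+$ such that
  \begin{enumerate}
    \itemsep=0pt
    \item[(i)] $h-\frac\eta p\le\tilde h\le\frac{1+c_0}{p}$ on every set;
    \item[(ii)] $\tilde h=g+\frac{c_0\eta}{p}\bigl(1-(s-t)^2\bigr)$ on every set with $\xi^2+\zeta^2\le\rho^2$;
    \item[(iii)] $\tilde h=h=g=0$ on every set that does not split the gadget.
  \end{enumerate}
\end{lemma}

An \emph{$m$-system} on a poset $P$ is a collection of at most $n$ gadgets, each with a weight $\lambda>0$.
The data $U,W,p,\lambda$ are fixed, whereas the secret sets are random.
We require that, for every gadget and every fixed $X\subseteq E$, each of $\xi$ and $\zeta$ be an average of $m$ independent mean-zero random variables with values in $[-1,1]$.
No independence between different gadgets is required.
We define
\[
  G=\max_{X\in\caD(P)}\sum\lambda\, g(X),\qquad
  H=\E\Bigl[\max_{X\in\caD(P)}\sum\lambda\, h(X)\Bigr],\qquad
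  \Lambda=\max_{X\in\caD(P)}\ \sum_{\text{split by }X}\frac\lambda p,
\]
where the sums range over gadgets.

\begin{lemma}\label{lem:hiding}
  Suppose that $P$ has an $m$-system, and that an $\alpha$-approximation algorithm for~\eqref{eq:problem} on $P$, where $\alpha\le1$, makes at most $q$ queries.
  If $\eta\in(0,1)$ and $\rho=\eta\,\eu^{-1/\eta}$ satisfy
  \begin{align}\label{eq:few-queries}
    4n(q+1)\exp(-m\rho^2/4)\le\eta,
  \end{align}
  then $\alpha H\le G+(2c_0+2)\eta\Lambda$.
\end{lemma}
\begin{proof}
  Let $f=\sum\lambda\tilde h$, which is a random non-negative submodular function.
  Let $\bar f$ be the corresponding weighted sum of the right-hand sides in Lemma~\ref{lem:smooth}(ii).
  The function $\bar f$ does not depend on the secret sets.
  An unsplit gadget has $|s-t|=1$, so $\bar f\le G+c_0\eta\Lambda$ on ideals.
  For a fixed set $X$ and a fixed gadget, Hoeffding's inequality gives
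  \[
    \Pr[\xi^2+\zeta^2>\rho^2]\le\Pr[|\xi|>\rho/\sqrt2]+\Pr[|\zeta|>\rho/\sqrt2]\le4\exp(-m\rho^2/4).
  \]

  Fix the random bits of the algorithm and run it with the oracle $\bar f$.
  Its queries and its output form at most $q+1$ fixed sets.
  By~\eqref{eq:few-queries} and a union bound, $f$ agrees with $\bar f$ on all of them with probability at least $1-\eta$.
  In that case, the run on $f$ is identical, and its output has value at most $G+c_0\eta\Lambda$.
  In any case, the output has value at most $(1+c_0)\Lambda$ by (i) and (iii).
  Hence, its expected value is at most $G+(2c_0+1)\eta\Lambda$.

  On the other hand, (i) and (iii) show that the expected optimal value of $f$ is at least $H-\eta\Lambda$.
  Therefore, $\alpha(H-\eta\Lambda)\le G+(2c_0+1)\eta\Lambda$.
\end{proof}

\subsection{Forests}\label{subsec:forest-hard}

Fix $d\ge1$ and $m\ge2$.
Take the complete $m$-ary tree whose root has depth $0$ and whose leaves have depth $d$.
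Let $F_{d,m}$ be the poset on its non-root nodes in which $u\preceq v$ if $u$ lies in the subtree of $v$.
This is a forest of height $d$ with between $m^d$ and $2m^d$ elements.

Color each node of depth $\ell\ge1$ \emph{red} independently with probability
\[
  p_\ell=\frac1{d+2-\ell}.
\]
These probabilities are chosen so that
\begin{align}\label{eq:telescope}
  \prod_{j=\ell}^{d}(1-p_j)=p_\ell
  \qquad\text{and}\qquad
  p_\ell\prod_{j=1}^{\ell-1}(1-p_j)=\frac1{d+1}.
\end{align}
For each $\ell\in\set{1,\ldots,d}$ and each node $v$ of depth $\ell-1$, we introduce a gadget with weight $\lambda=m^{-(\ell-1)}$ and parameter $p=p_\ell$, as follows.
\begin{itemize}
  \itemsep=0pt
  \item $U$ is the set of children of $v$, and $A$ is the set of red children.
  \item $W$ is the set of leaves below $v$, and $C$ is the set of those leaves whose path to $v$ contains no red node, where the path includes the leaf and excludes $v$.
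\end{itemize}
By~\eqref{eq:telescope}, each member of $W$ belongs to $C$ with probability $p_\ell$.
The subtrees of the $m$ children of $v$ are colored independently.
Grouping the terms of $\xi$ and $\zeta$ by these subtrees shows that the gadgets form an $m$-system.
The weights on each level sum to one, so $\Lambda\le d(d+1)$.

\begin{lemma}\label{lem:planted}
  Let $R$ be the ideal generated by the red nodes. Then
  $\E\bigl[\sum\lambda\,h(R)\bigr]\ge(1-\frac1m)\frac d{d+1}$.
\end{lemma}
\begin{proof}
  Consider the gadget of a node $v$ of depth $\ell-1$, and condition on the event that neither $v$ nor any of its ancestors is red.
  Then $R\cap U=A$ and $W\setminus R=C$, so~\eqref{eq:hidden} gives
  \[
    h(R)=\frac1{p_\ell}\cdot\frac{|A|}{|U|}\cdot\frac{|C|}{|W|}.
  \]
  A child $u$ of $v$ and a leaf $z\in W$ satisfy $u\in A$ and $z\in C$ with probability $p_\ell^2$ if $z$ is not in the subtree of $u$, and with probability zero otherwise.
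  The conditional expectation of $h(R)$ is therefore $(1-\frac1m)p_\ell$.
  Since $h\ge0$, the second identity in~\eqref{eq:telescope} shows that each of the $d$ levels contributes at least $(1-\frac1m)\frac1{d+1}$.
\end{proof}

The following key lemma bounds the visible value of every ideal, however unevenly it treats different subtrees.

\begin{lemma}\label{lem:visible}
  If an ideal $X$ of $F_{d,m}$ misses a $t$ fraction of the leaves, then
  \[
    \sum\lambda\,g(X)\le d\,t\,(1-t^{1/d})\le\min\Bigl\{\Bigl(\frac d{d+1}\Bigr)^{d+1},\ t\ln\frac1t\Bigr\},
  \]
  where $t\ln\frac1t$ is read as $0$ at $t=0$.
\end{lemma}
\begin{proof}
  Let $V_d(t)=d\,(t-t^{1+1/d})$, which is concave on $[0,1]$.
  We prove the first inequality by induction on $d$.
  Let $s$ be the fraction of the children of the root that belong to $X$.
  The gadget of the root contributes $st$.
  If $d=1$, then $s=1-t$, and equality holds.

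  Suppose that $d\ge2$.
  If a child of the root belongs to $X$, then so does its whole subtree, and all the gadgets there have value zero.
  We may thus assume $s<1$.
  Below the remaining children, $X$ misses on average a $t'=\frac t{1-s}$ fraction of the leaves.
  Each of these children carries a copy of the system for $F_{d-1,m}$, with weights scaled by $\frac1m$.
  By the induction hypothesis and concavity,
  \begin{align*}
    \sum\lambda\,g(X)
    &\le st+(1-s)V_{d-1}(t')\\
    &=t\Bigl(d-(1-s)-(d-1)\,(t')^{1/(d-1)}\Bigr)\\
    &\le t\Bigl(d-d\,\bigl((1-s)t'\bigr)^{1/d}\Bigr)=V_d(t).
  \end{align*}
  The last inequality is the inequality of arithmetic and geometric means.

  The function $V_d$ attains its maximum $(\frac d{d+1})^{d+1}$ at $t^{1/d}=\frac d{d+1}$.
  The remaining bound follows from $1-y\le\ln\frac1y$ with $y=t^{1/d}$.
\end{proof}

\begin{theorem}\label{the:forest-hard}
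  For every fixed $d\ge1$ and $\epsilon>0$, any $\bigl((\frac d{d+1})^d+\epsilon\bigr)$-approximation algorithm for~\eqref{eq:problem} on forests of height $d$ with at most $n$ elements makes $\exp(\Omega(n^{1/d}))$ queries.
  Consequently, any $(\frac1\eu+\epsilon)$-approximation algorithm on forests makes $\exp(n^{\Omega(\epsilon)})$ queries.
\end{theorem}
\begin{proof}
  Choose $\eta$, depending only on $d$ and $\epsilon$, so that $(2c_0+2)\eta\, d(d+1)\le\frac\epsilon4$.
  Let $m=\lfloor(n/2)^{1/d}\rfloor$.
  Condition~\eqref{eq:few-queries} holds whenever $n$ is large and $q\le\exp(m\rho^2/8)$.
  In that case, Lemmas~\ref{lem:hiding}, \ref{lem:planted}, and~\ref{lem:visible} show that the ratio $\alpha\le1$ of the algorithm satisfies
  \[
    \alpha\Bigl(1-\frac1m\Bigr)\frac d{d+1}\le\Bigl(\frac d{d+1}\Bigr)^{d+1}+\frac\epsilon4.
  \]
  Hence $\alpha\le(\frac d{d+1})^d+\frac\epsilon2+\frac1m$, which proves the first statement.
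  For the second, take $d=\lceil1/\epsilon\rceil$ and use $(\frac d{d+1})^d\le\frac1\eu(1+\frac1d)\le\frac1\eu+\frac\epsilon2$.
\end{proof}

\subsection{Posets of treewidth two}\label{subsec:tw-hard}

We define posets $Q_0,Q_1,\ldots$ recursively, starting with the empty poset $Q_0$.
To obtain $Q_i$, replace each element $v$ of $F_{d,m}$ by a block consisting of $v$ and a private copy $Q^v$ of $Q_{i-1}$ lying entirely above $v$.
Whenever $u\prec v$ in $F_{d,m}$, the whole block of $u$ lies below the whole block of $v$.

The gadgets of $Q_i$ are those of $F_{d,m}$ together with those of all the copies.
The weights in $Q^v$ are multiplied by $m^{-\ell}$, where $\ell$ is the depth of $v$.
All copies are colored independently.
This is again an $m$-system, and we denote its parameters by $G_i$, $H_i$, and $\Lambda_i$.

\begin{lemma}\label{lem:recursive}
  The cover graph of $Q_d$ has treewidth at most two. Moreover,
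  \[
    G_d\le\ln(d+1),\qquad H_d\ge\frac d{2\eu},\qquad\Lambda_d\le d^2(d+1).
  \]
\end{lemma}
\begin{proof}
  Let $\Gamma_i$ be the cover graph of $Q_i$ after a least and a greatest element are added as terminals.
  The graph $\Gamma_0$ is a single edge.
  To obtain $\Gamma_i$, start with a single edge and repeat the following $d$ times: compose the current graph in series with $\Gamma_{i-1}$, and then compose $m$ copies of the result in parallel.
  Thus, $\Gamma_i$ is a two-terminal series-parallel graph, and the first statement follows.

  Let $X$ be an ideal of $Q_i$.
  Then $X'=X\cap F_{d,m}$ is an ideal of $F_{d,m}$; let $t$ be the fraction of leaves that it misses.
  The copy $Q^v$ is disjoint from $X$ if $v\notin X'$, and it is contained in $X$ if the parent of $v$ belongs to $X'$.
  Hence, $X$ can split gadgets of $Q^v$ only if $v$ is a maximal element of $X'$.
  The subtrees of these maximal elements partition the leaves in $X'$, so their factors $m^{-\ell}$ sum to $1-t$.
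  It follows that $\Lambda_i\le d(d+1)+\Lambda_{i-1}$ and, by Lemma~\ref{lem:visible}, that
  \[
    G_i\le\max_{0\le t\le1}\Bigl(t\ln\frac1t+(1-t)G_{i-1}\Bigr)=G_{i-1}+\eu^{-1-G_{i-1}}.
  \]
  Since $\eu^y\le1+2y$ for $0\le y\le1$, we get $\eu^{G_i}\le\eu^{G_{i-1}}+1$.
  As $G_0=\Lambda_0=0$, the bounds on $G_d$ and $\Lambda_d$ follow.

  To bound $H_d$, we define a random ideal $R_i$ of $Q_i$ recursively.
  Its restriction to $F_{d,m}$ is the ideal $R$ of Lemma~\ref{lem:planted}.
  Its restriction to $Q^v$ is the ideal $R_{i-1}$ of that copy if $v$ is maximal in $R$, all of $Q^v$ if $v$ is a non-maximal element of $R$, and empty if $v\notin R$.
  By~\eqref{eq:telescope}, $R$ contains a $\frac d{d+1}$ fraction of the leaves in expectation.
  Thus, $h_i=\E[\sum\lambda\,h(R_i)]$ satisfies
  \[
    h_i\ge\Bigl(1-\frac1m\Bigr)\frac d{d+1}+\frac d{d+1}\,h_{i-1}.
  \]
  We conclude that $H_d\ge h_d\ge\frac12\sum_{j=1}^d(\frac d{d+1})^j\ge\frac d{2\eu}$.
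\end{proof}

\begin{theorem}\label{the:tw-hard}
  There is a constant $c>0$ such that the following holds for infinitely many $n$.
  On some poset with $n$ elements whose cover graph has treewidth at most two, every algorithm for~\eqref{eq:problem} that makes at most $\exp(\exp(c\log^{3/5}n))$ queries has approximation ratio $O(\log\log n/\log^{1/5}n)$.
\end{theorem}
\begin{proof}
  Take $Q_d$ with $m=\lceil\exp(5d^3)\rceil$, and let $\eta=d^{-3}$.
  Since $|Q_i|=|F_{d,m}|\,(1+|Q_{i-1}|)$, we have $\ln n=\Theta(d^2\ln m)=\Theta(d^5)$.
  Furthermore, $m\rho^2\ge d^{-6}\exp(3d^3)$.
  Hence, for large $d$, condition~\eqref{eq:few-queries} holds for all $q\le\exp(\exp(2d^3))$.
  Lemmas~\ref{lem:hiding} and~\ref{lem:recursive} now give $\alpha\cdot\frac d{2\eu}\le\ln(d+1)+O(1)$, that is, $\alpha=O(\frac{\log d}d)$.
\end{proof}

The number of queries allowed in Theorem~\ref{the:tw-hard} exceeds every quasi-polynomial in $n$.

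\subsection{Arbitrary posets}\label{subsec:general-hard}

For completeness, we record that the general problem is computationally as hard as the independent set problem.
Zuckerman~\cite{Zuc07}, derandomizing a result of H{\aa}stad~\cite{Has99}, proved that for every $\epsilon>0$ it is NP-hard to approximate the maximum independent set of a graph with vertex set $V$ within the ratio $|V|^{-1+\epsilon}$.

\begin{theorem}\label{the:np-hard}
  For every $\epsilon>0$, it is NP-hard to approximate~\eqref{eq:problem} within the ratio $n^{-1+\epsilon}$, even if $P$ has height two and $f$ is the directed cut function of a matching.
\end{theorem}
\begin{proof}
  Given a graph with vertex set $V$, create elements $v^-$ and $v^+$ for each $v\in V$, and let $u^-\prec v^+$ whenever $u$ and $v$ are adjacent.
  Let $f(X)$ count the vertices $v$ with $v^+\in X$ and $v^-\notin X$.
  If $X$ is an ideal, the counted vertices form an independent set.
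  Conversely, an independent set $J$ yields the ideal $\set{v^+:v\in J}\cup\set{v^-:v\notin J}$ of value $|J|$.
  Since $n=2|V|$, the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The ratio $\frac12$ for non-monotone submodular maximization extends from sets to the integer lattice, but it fails as soon as prerequisites branch.
The exact threshold is $\frac1\eu$ for forests, the necessary loss is polylogarithmic for bounded treewidth, and it is polynomial for arbitrary posets unless $\mathrm{NP}=\mathrm{RP}$.

Two quantitative questions are left open.
For forests of a fixed height $d\ge2$, we have only shown that the threshold lies between $\frac1\eu$ and $(\frac d{d+1})^d$; in particular, we do not know whether $\frac49$ is achievable for disjoint stars.
For bounded treewidth, the correct exponent of $\log n$ lies between $\frac15$ and $1$.

\appendix

\section{Proof of Theorem~\ref{the:dr}}\label{sec:proof-dr}

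The idea is to restrict the coordinates to $O(1/\epsilon)$ values and to represent a vector by one ideal for each value.

Let $k=\lceil2/\epsilon\rceil$.
Choose integers $0=b_0<b_1<\cdots<b_K=B$ with $K=O(k)$ that include $\lfloor B/2\rfloor$ and $\lceil B/2\rceil$ and satisfy $b_j-b_{j-1}\le\lfloor\frac B{2k}\rfloor+1$.
Let $P'$ be the disjoint union of $K$ copies of $P$.
An ideal of $P'$ is a tuple $(X_1,\ldots,X_K)$ of ideals of $P$, and we define
\[
  f'(X_1,\ldots,X_K)=f\Bigl(\sum_{j=1}^K(b_j-b_{j-1})\bchi_{X_j}\Bigr).
\]
The argument of $f$ is always feasible for~\eqref{eq:dr}.
The same formula defines $f'$ on all subsets of $P'$, and DR-submodularity shows that its marginal gains are non-increasing.
Thus, $f'$ is submodular.
The poset $P'$ has $O(n/\epsilon)$ elements, and it has the same parameter $w$ and the same treewidth as $P$.
By Theorems~\ref{the:greedy} and~\ref{the:treewidth} (with $\epsilon=\frac12$ for the latter), it suffices to show that the maximum of $f'$ on $\caD(P')$ is at least $(1-\epsilon)f(\bo)$, where $\bo$ is optimal for~\eqref{eq:dr}.

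Round each coordinate of $\bo$ to the nearest $b_j$ in the direction of $B/2$, and call the result $\bo'$.
This rounding is a non-decreasing map, so $\bo'$ is feasible, and it is represented by the ideals $X_j=\set{u:\bo'(u)\ge b_j}$.
Write $\bo'=\bo-\by+\bz$, where $\by$ and $\bz$ are non-negative, $\by$ is supported on the coordinates above $B/2$, and $\bz$ is supported on those below $B/2$.
All entries of $\by$ and $\bz$ are at most $\frac B{2k}$.
Hence, $\bo-k\by$ and $\bo-\by+k\bz$ lie in the box.
By DR-submodularity, the sequences $f(\bo-j\by)$ and $f(\bo-\by+j\bz)$ are concave in $j\in\set{0,\ldots,k}$.
As they are also non-negative,
\[
  f(\bo')\ge\Bigl(1-\frac1k\Bigr)f(\bo-\by)\ge\Bigl(1-\frac1k\Bigr)^2f(\bo)\ge(1-\epsilon)f(\bo).
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:smooth}}\label{sec:proof-smooth}

Fix a smooth function $\sigma:\bbR\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.
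With $r=\sqrt{\xi^2+\zeta^2}$, let
\[
  \kappa(\xi,\zeta)=\sigma\Bigl(\eta\ln\frac\eta r\Bigr),\qquad\kappa(0,0)=0.
\]
Then $\kappa=1$ for $r\ge\eta$ and $\kappa=0$ for $r\le\rho$, and $\kappa$ is smooth.
Its first derivatives are $O(\eta/r)$ and its second derivatives are $O(\eta/r^2)$.
Since $\xi\zeta=O(r^2)$ and $\nabla(\xi\zeta)=O(r)$, the function $\psi(\xi,\zeta)=\kappa\,\xi\zeta$ satisfies
\begin{align}\label{eq:hessian}
  \nabla^2\psi=\kappa\,\nabla^2(\xi\zeta)+\mathcal{E},
\end{align}
where every entry of the $2\times2$ matrix $\mathcal{E}$ has absolute value at most $c_0\eta$ for an absolute constant $c_0$.
On $[0,1]^E$, we define
\begin{align*}
  \tilde h&=st+\frac{\psi(\xi,\zeta)}{p(1-p)}+\frac{c_0\eta}p\bigl(1-(s-t)^2\bigr)\\
  &=(1-\kappa)\,g+\kappa\,h+\frac{c_0\eta}p\bigl(1-(s-t)^2\bigr).
\end{align*}
The second expression shows that $0\le\tilde h\le\frac{1+c_0}p$.
It also gives (ii), because $\kappa=0$ for $r\le\rho$.
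On a set that does not split the gadget, $(s,t)$ is $(0,1)$ or $(1,0)$ and $g=h=0$, which gives (iii).
For the lower bound in (i), note that $\kappa<1$ only if $r<\eta$, in which case $|\xi\zeta|\le\eta^2/2$.
Hence,
\[
  h-\tilde h\le\frac{(1-\kappa)|\xi\zeta|}{p(1-p)}\le\frac\eta p.
\]

It remains to prove submodularity.
The quantities $s,t,\xi,\zeta$ are affine in $\bx$.
Let
\[
  \beta_u=\frac{\bchi_U(u)}{|U|}+\frac{\bchi_W(u)}{|W|}.
\]
Then $\partial_u(s-t)=\beta_u$ and $|\partial_u\xi|+|\partial_u\zeta|\le\beta_u$.
By~\eqref{eq:hessian} and the chain rule, for all $u,v\in E$,
\[
  \partial_u\partial_v\tilde h\le(1-\kappa)\,\partial_u\partial_v g+\kappa\,\partial_u\partial_v h+\frac{c_0\eta}{p(1-p)}\beta_u\beta_v-\frac{2c_0\eta}p\beta_u\beta_v.
\]
The first two terms are non-positive, because $g$ and $h$ are non-negative combinations of functions of the form $\bx(u')(1-\bx(v'))$.
The last two terms have a non-positive sum, because $p\le\frac12$.
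Thus, all second derivatives of $\tilde h$ are non-positive on $[0,1]^E$, and its restriction to $\set{0,1}^E$ is submodular. \qed

\end{document}
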